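# Graph-Based Inference for Conditional Independence Becomes Undecidable When Elements Can Be Copied

Claude

*Autonomous unpublished manuscript*

## Abstract

The operations of Shachter [1991] on multiple undirected graphs derive exactly the consequences of the graphoid (semi-graphoid) axioms. This paper adds one operation, which introduces a conditionally independent copy of the model. No algorithm can then separate the derivable implications from those refuted by a uniform distribution on a binary linear code. Hence implication is undecidable for every notion of conditional independence that satisfies the graphoid axioms, permits copies, and includes these linear models. This recovers the known results for finite probability and relational databases. It extends them to real-valued random variables, ranking functions with infinite ranks allowed, and possibility distributions. The linear models contain zeros, so strictly positive distributions are not covered.

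## 1. INTRODUCTION

The appeal of the graphoid axioms [Dawid, 1979; Pearl, 1988] is that they let us reason about independence without deciding what kind of uncertainty is involved. Shachter [1991] turned this reasoning into two operations on undirected graphs. Behind that work lay the hope for one complete and mechanical method, serving probability and its alternatives alike.

For finite probability that hope has failed. There is no finite complete list of axioms [Studený, 1992], and the implication problem is undecidable [Kühne and Yashfe, 2022; Li, 2023]. Herrmann [1995] had proved undecidability for relational databases, and Yashfe [2025] proved that limits of entropy functions cannot be recognized. Each of these proofs depends on its own setting, using finite probability spaces, commuting equivalence relations, or entropy.

This article gives a single cause for undecidability across such settings. In all of them a model can be copied so that the copy and the original share a given set of elements and are independent given that set. On graphs this is a simple operation, called reflection below. The main result is that Shachter's operations together with reflection can carry out any deduction in a finitely presented semigroup. It follows that implication is undecidable for every class of graphoids that contains the binary linear models and lies within a class closed under copying. To my knowledge this was not known for real-valued random variables, ranking functions, or possibility distributions. It also follows that one round of copying strictly strengthens every decidable extension of the graphoid axioms that is sound for finite probability.

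Several ingredients are borrowed. Copying is due to Zhang and Yeung [1998]. It was abstracted as self-adhesivity by Matúš [2007], and studied for independence models by Boege [2023], Boege et al. [2025] and Hannula [2024]. Multiplication is encoded on a frame of four elements, following von Neumann [1960], Lipshitz [1974] and Herrmann [1995]. Herrmann and Li also use duplicate elements to avoid overlapping sets. The closest argument is that of Yashfe [2025], who constructs new points by a Desargues theorem for limits of entropy functions. The new step is Lemma 5, which constructs a product from the graphoid axioms and one copy, with no numerical quantity involved. It conditions on an independent element, a device familiar in geometric stability theory [Pillay, 1996].

Section 2 fixes the notation. Section 3 defines reflection and identifies what it derives. Section 4 introduces deterministic elements, and Section 5 proves the main result. Section 6 applies it to particular realizations, to stronger axiom systems, and to approximate independence.

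## 2. NOTATION AND BASIC CONCEPTS

Let $U$ be a finite set of **elements**. Juxtaposition denotes union, and an element is identified with its singleton. A **statement** is a triple $(X,Z,Y)$ of disjoint subsets of $U$, read "$X$ is independent of $Y$ given $Z$." It is **trivial** if $X$ or $Y$ is empty. A **graphoid** $I$ over $U$ is a set of statements that contains the trivial ones and satisfies

**Symmetry:** $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$;

**Decomposition:** $I(X,Z,YW)\Rightarrow I(X,Z,Y)$;

**Weak Union:** $I(X,Z,YW)\Rightarrow I(X,ZY,W)$;

**Contraction:** $I(X,Z,Y)$ and $I(X,ZY,W)\Rightarrow I(X,Z,YW)$.

This is Shachter's terminology; the usual name today is semi-graphoid. Symmetry will be used without comment. Classes of graphoids are assumed closed under renaming of elements.

Given $Z\subseteq U$, introduce a new element $x'$ for every $x\in U\setminus Z$, and put $x'=x$ for $x\in Z$. A **double** of $I$ along $Z$ is a graphoid $J$ over $U\cup U'$ such that

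- the restriction of $J$ to $U$ is $I$;
- the restriction of $J$ to $U'$ is the image of $I$ under $x\mapsto x'$;
- $J(U\setminus Z,\,Z,\,U'\setminus Z)$ holds.

A class is **copy-closed** if each member has a double in the class along every subset of its elements.

For example, the graphoids of real-valued random variables form a copy-closed class. To obtain a double, draw $Z$ and then draw the other variables twice, independently, from their regular conditional distribution given $Z$.

A **linear model** is the graphoid of random variables whose values are finite binary vectors and whose joint distribution is uniform on a linear subspace over $\mathbb F_2$. The double just described is again uniform on a subspace, so the linear models are also copy-closed.

The **implication problem** for a class $\mathcal K$ is to decide, given a list of statements over $U$ and a statement $\sigma$ over $U$, whether every member of $\mathcal K$ over $U$ that contains the list also contains $\sigma$.

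Undecidability will come from semigroups. A **word query** consists of a finite alphabet $\Gamma$, equations $gh=k$ with $g,h,k\in\Gamma$, and two letters $u,v\in\Gamma$. It **holds** in a semigroup if every assignment to the letters that satisfies the equations gives $u=v$. Queries involving arbitrary words reduce to this form by introducing letters for subwords and identifying letters that are declared equal. Two published results are used.

- The set of queries that hold in all semigroups is a complete recursively enumerable set [Post, 1947].
- No decidable set contains all those queries while excluding every query that fails in some finite semigroup [Gurevich, 1966; see also Gurevich and Lewis, 1984].

## 3. REFLECTION OF MULTIPLE UNDIRECTED GRAPHS

A **multiple undirected graph** (MUG) over $U$ is a set of undirected graphs whose node sets are subsets of $U$. It **satisfies** $(X,Z,Y)$ if one of its graphs contains $XYZ$ and, in that graph, every path from $X$ to $Y$ meets $Z$. The complete graph on all current elements is always included, to account for the trivial statements.

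A statement $(X,Z,Y)$ can be drawn as two cliques, $XZ$ and $YZ$. Every nontrivial separation in this graph follows from the statement by decomposition and weak union. Thus a set of statements can be regarded as a MUG.

Shachter's two operations each add a graph to a MUG.

- **Node deletion** takes a graph, joins the neighbors of one node to each other, and removes that node.
- **Graph combination** takes a graph with node set $XZ$, where the MUG satisfies $(X,Z,Y)$, adds the nodes $Y$, and makes $YZ$ a clique.

By Theorem 2 of [Shachter, 1991], these operations yield exactly the statements that follow by the graphoid axioms from those the MUG satisfies.

The new operation is **reflection** along a set $Z\subseteq U$. It produces a MUG over $U\cup U'$ consisting of the old graphs, their images under $x\mapsto x'$, and the graph made of the two cliques $U$ and $U'$.

An **instance** is a pair $(M,\sigma)$ of a MUG and a statement, both over $U$. It is **derivable** if some sequence of the three operations turns $M$ into a MUG satisfying $\sigma$. It is **refuted** by a graphoid over $U$ that contains every statement satisfied by $M$ but not $\sigma$.

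As an illustration, let $M$ consist of the four paths $x-y-z$, $\;x-z-y$, $\;y-a-z$, $\;y-b-z$, and the graph on $\{a,b\}$ with no arc. The graphoid axioms add nothing to $M$. After reflection along $yz$, contraction gives $I(x,y,za'b')$ and $I(x,z,ya'b')$. The first of these and $I(y,a',z)$ give $I(x,a',z)$, and the second then gives $I(x,a',yzb')$. Likewise $I(x,b',yza')$. Since $I(a',\emptyset,b')$, we obtain $I(x,\emptyset,b')$ and finally $I(x,\emptyset,yz)$. For finite probability this implication follows from an inequality of Makarychev et al. [2002].

Shachter's equivalence extends to the three operations as follows.

**Theorem 1.** An instance is derivable if and only if no member of any copy-closed class refutes it.

**Proof:** Suppose a member of a copy-closed class contains the statements of the current MUG. By Shachter's theorem it still does after a node deletion or a graph combination. After a reflection, a double in the class does. Doubles leave the statements over the original elements unchanged, so a derivable instance is not refuted.

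For the converse, we first note that derivations are monotone. Let $M^+$ be a MUG over a superset of $U$ that satisfies every statement of $M$. Then a derivation from $M$ can be imitated from $M^+$. Reflections are made along the same sets, with new elements renamed if necessary, and Shachter's theorem supplies the other steps.

Let $D(M)$ be the set of statements over $U$ derivable from $M$. By monotonicity, one derivation produces all of them, and so $D(D(M))=D(M)$. Hence $D(M)$ belongs to the class $\mathcal D$ of graphoids $I$ with $D(I)=I$. It refutes every underivable instance $(M,\sigma)$.

It remains to show that $\mathcal D$ is copy-closed. Given $I\in\mathcal D$ and $Z$, let $N$ be the reflection of $I$ along $Z$, and put $J=D(N)$. The restriction of $J$ to $U$ contains $I$ and is contained in $D(I)=I$. Exchanging each $x$ with $x'$ preserves $N$ and hence $J$, so the restriction to $U'$ is the image of $I$. The two-clique graph gives the remaining condition for a double. Q. E. D.

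## 4. EXTENSION TO DETERMINISTIC ELEMENTS

A deterministic element is independent of itself given its parents, and saying so requires overlapping sets. This section obtains overlapping sets from ordinary graphoids, so that the main result needs only disjoint statements.

An **extended graphoid** $E$ over $V$ is a relation on arbitrary triples of subsets of $V$ that satisfies the four axioms and contains $(X,Z,Y)$ whenever $Y\subseteq Z$. Write $X\perp Y$ for $E(X,\emptyset,Y)$. Write $X\le Z$, and say that $Z$ **determines** $X$, for $E(X,Z,X)$.

**Lemma 1.** In an extended graphoid:

(a) If $X\le Z$, then $E(X,ZW,Y)$ for all $W$ and $Y$.

(b) If $X\le ZY$ and $E(A,Z,Y)$, then $E(A,Z,YX)$.

(c) The relation $\le$ contains inclusion and is transitive. If $X\le Z$ and $Y\le Z$, then $XY\le Z$.

(d) If $X\le AZ$ and $A\perp XZ$, then $X\le Z$.

(e) If $C\perp XYZ$, then $E(X,Z,Y)$ and $E(X,ZC,Y)$ are equivalent.

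**Proof:** (a) The statement $E(X,ZX,WY)$ always holds. Contraction with $E(X,Z,X)$ gives $E(X,Z,XWY)$. Apply decomposition and weak union.

(b) By (a), $E(A,ZY,X)$. Apply contraction.

(c) Inclusion is immediate. Suppose $X\le Z$ and $Y\le ZX$. By (a), $E(XY,Z,X)$, and then (b) gives $XY\le Z$, hence also $Y\le Z$. By (a), the hypothesis $Y\le ZX$ follows from either $Y\le X$ or $Y\le Z$.

(d) Weak union gives $E(X,Z,A)$. Contraction with $E(X,ZA,X)$, followed by decomposition, gives $E(X,Z,X)$.

(e) Both $E(X,Z,C)$ and $E(X,ZY,C)$ hold. Each of the two statements is therefore equivalent to $E(X,Z,YC)$. Q. E. D.

Part (c) will be used without comment.

Now let $U=V\times\{1,2,3,4\}$. Call $x^1,\dots,x^4$ the **twins** of $x\in V$, and write $X^r$ for $\{x^r:x\in X\}$. A graphoid $I$ over $U$ is **twinned** if
$$I(p,\,q,\,U\setminus pq)\quad\text{for all distinct twins }p,q\text{ of the same element.}$$

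**Lemma 2.** If $I$ is twinned, then whether $I(A,Z,B)$ holds depends only on the projections of $A$, $Z$ and $B$ to $V$. For every $C\subseteq V$, the relation
$$E(X,Z,Y)\iff I\big(X^1,(ZC)^2,Y^3\big)\tag{1}$$
is an extended graphoid over $V$.

**Proof:** Let $p\notin ABZ$. If $p$ has a twin in $AZ$, then $I(p,AZ,B)$ by weak union and decomposition. Hence
$$I(A,Z,B)\iff I(Ap,Z,B).\tag{2}$$
If $p$ has a twin in $Z$, then also $I(p,Z,B)$, so both sides of (2) are equivalent to $I(A,Zp,B)$.

Thus adding or removing a second twin within any of the three sets does not affect the truth of a statement. We may reduce each set to at most one twin of each element. At most three twins of an element are then in use, and any one of them can be exchanged for an unused twin. Such exchanges connect any two choices of distinct twins. This proves the first assertion.

For the second it suffices to take $C=\emptyset$, since adding $C$ to every conditioning set preserves the axioms. Symmetry follows from the first assertion. So do the other three axioms, on representing $E(X,Z,YW)$ by $I(X^1,Z^2,Y^3W^4)$. If $Y\subseteq Z$, start from $I(\emptyset,Z^2,X^1)$ and add the elements of $Y^3$ by (2). Q. E. D.

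Fix a copy-closed class $\mathcal K$. Let $\mathcal E$ be the class of all extended graphoids (1), for all twinned $I\in\mathcal K$ and all $C$. This class is closed under **conditioning**, that is, under adding a fixed element to every conditioning set. An **extension** of $E\in\mathcal E$ over $V$ is a member of $\mathcal E$, over a superset of $V$, whose restriction to $V$ is $E$.

**Lemma 3.** Let $E\in\mathcal E$ be over $V$, and let $Z\subseteq V$. There are an extension $F$ and a map $x\mapsto x'$ from $V$ to the elements of $F$ such that the map fixes every element of $Z$, carries statements of $E$ to statements of $F$, and satisfies $F(V',Z,V)$.

**Proof:** Let $E$ be given by $I$ and $C$. Let $N$ consist of all twins of elements of $ZC$, and put $P=U\setminus N$. Take a double $J\in\mathcal K$ of $I$ along $N$, and regard $(x^r)'$ as $(x')^r$.

We check that $J$ is twinned. By the symmetry of the definition of a double, it suffices to consider twins $p,q\in U$. By contraction with $I(p,q,U\setminus pq)$, it is enough to show $J(p,U\setminus p,P')$.

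If $p\in P$, this follows from $J(P,N,P')$ by weak union. If $p\in N$, then $q\in N$, and the image of the twin statement gives $J(p,N\setminus p,P')$. Contraction with $J(P,N,P')$ gives $J(Pp,N\setminus p,P')$, and weak union finishes the check.

Let $F$ be given by $J$ and $C$. By Lemma 2, $F(V'\setminus ZC,\,Z,\,V\setminus ZC)$. Since $ZC\le Z$ in $F$, Lemma 1(b) adds $ZC$ to both sides. The other assertions follow from the definition of a double. Q. E. D.

## 5. GRAPHICAL REPRESENTATION OF THE WORD PROBLEM

We continue with the class $\mathcal E$. A **frame** consists of elements $a_1,\dots,a_4$ such that $A\perp B$ for any two disjoint subsets $A,B$ of them. Given a frame, an **arrow** from $i$ to $j\ne i$ is an element $g$ with
$$g\le a_ia_j,\qquad a_j\le a_ig,\qquad a_i\perp g.\tag{3}$$
The example to keep in mind has independent uniform vectors $a_i$ and $g=a_j+Ta_i$, where $T$ is a linear map.

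A **route** from $i_0$ to $i_r$ is a set of arrows $g_1,\dots,g_r$, where $g_s$ goes from $i_{s-1}$ to $i_s$ and the indices $i_0,\dots,i_r$ are distinct.

**Lemma 4.**

(a) If $g$ is an arrow from $i$ to $j$, then $g\perp\{a_m:m\ne j\}$.

(b) If $P$ is a route from $i$, then $a_i\perp P$.

(c) If $P$ is a route from $i$, $\;XY\le P$, and $X\le a_iY$, then $X\le Y$.

(d) Let $k$ be an arrow and $R$ a route, both from $i$ to $l$. If some route from $i$ determines both $k$ and $R$, then $k\le R$.

**Proof:** (a) Let $B$ consist of the two frame elements other than $a_i$ and $a_j$. From $B\perp a_ia_j$ and Lemma 1(b) we get $B\perp a_ig$, and hence $E(g,a_i,B)$. Contraction with $g\perp a_i$ gives the claim.

(b) Use induction on the length $r$, the case $r=1$ being part of (3). The set $\{a_m:m\ne i_r\}$ determines $a_ig_1\cdots g_{r-1}$. By (a) and Lemma 1(b), $g_r\perp a_ig_1\cdots g_{r-1}$. Hence $E(a_i,\,g_1\cdots g_{r-1},\,g_r)$, and contraction completes the step.

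(c) By (b) and Lemma 1(b), $a_i\perp XY$. Apply Lemma 1(d).

(d) By (3), $a_l\le a_iR$, and so $k\le a_iR$. Apply (c). Q. E. D.

Part (d) shows that two consecutive arrows determine at most one composite arrow, up to mutual determination. The graphoid axioms cannot supply that composite, since they create no elements. The next lemma supplies it from a copy.

**Lemma 5.** Let $i,j,m,l$ be distinct. Suppose $E\in\mathcal E$ has a frame and arrows
$$g:i\to j,\quad h:j\to l,\quad e:j\to m,\quad c:i\to m,\quad d:m\to l$$
with $c\le ge$ and $h\le ed$. Then some extension of $E$ has an arrow $k$ from $i$ to $l$ with $k\le gh$ and $k\le cd$.

**Proof:** Put $Z=a_ia_ja_lgh$. The following hold in $E$:
$$d\le a_ia_lc,\qquad a_l\le a_icd,\qquad a_i\perp cd,\qquad d\le cgh,\qquad c\perp Z.\tag{4}$$
The first two follow from (3), and the third is Lemma 4(b). For the fourth, the route $ged$ determines $cdgh$. Also $d\le a_ma_l\le a_icgh$, so Lemma 4(c) applies. The fifth follows from Lemmas 4(a) and 1(b), because $a_ia_ja_l$ determines $gh$.

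Apply Lemma 3 with this $Z$. In the extension $F$, the statements (4) hold with $c',d'$ in place of $c,d$. From $c'\perp Z$ and $F(c',Z,V)$, contraction gives $c'\perp V$, where $V$ is the set of elements of $E$.

Now condition $F$ on $c'$. By Lemma 1(e), the result is still an extension of $E$. In it, the first three copied statements show that $k=d'$ is an arrow from $i$ to $l$, and the fourth says that $k\le gh$. Finally, the route $ged$ determines both $k$ and the route $cd$, so $k\le cd$ by Lemma 4(d). Q. E. D.

An **array** $g$ is a choice of an arrow $g_{ij}$ from $i$ to $j$ for each of the twelve pairs $i\ne j$. Two arrays are **equivalent** if their corresponding arrows determine each other. An array $k$ is a **product** of $g$ and $h$ if
$$k_{il}\le g_{ij}h_{jl}\quad\text{for all distinct }i,j,l.$$
Fix an array $e$. An array $g$ is **coherent** if it is a product of $g$ and $e$, and also a product of $e$ and $g$.

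**Lemma 6.**

(a) Any two coherent arrays have a coherent product in some extension.

(b) Products of equivalent factors are equivalent.

(c) Let $x$ be a product of $f$ and $g$, and $y$ a product of $g$ and $h$. Then any product of $x$ and $h$ is equivalent to any product of $f$ and $y$.

**Proof:** (a) Let $g,h$ be coherent. Given $i\ne l$, let $j,m$ be the other two indices. Coherence gives $g_{im}\le g_{ij}e_{jm}$ and $h_{jl}\le e_{jm}h_{ml}$. Lemma 5 therefore supplies an arrow $k_{il}$ determined both by $g_{ij}h_{jl}$ and by $g_{im}h_{ml}$. Twelve successive extensions give a product $k$.

To check that $k$ is coherent, let $i,j,l$ be distinct and let $m$ be the fourth index.

- The route $g_{im}h_{mj}e_{jl}$ determines $k_{ij}$. It also determines $h_{ml}$, and hence $k_{il}$. By Lemma 4(d), $k_{il}\le k_{ij}e_{jl}$.
- The route $e_{ij}g_{jm}h_{ml}$ determines $k_{jl}$. It also determines $g_{im}$, and hence $k_{il}$. By Lemma 4(d), $k_{il}\le e_{ij}k_{jl}$.

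(b) The route $g_{ij}h_{jl}$ determines the arrows from $i$ to $l$ of both products. Apply Lemma 4(d) twice, with each of these arrows as $R$.

(c) The same argument applies to the route $f_{ij}g_{jm}h_{ml}$, which determines both $x_{im}h_{ml}$ and $f_{ij}y_{jl}$. Q. E. D.

We can now draw the graphs for a word query $Q$ with alphabet $\Gamma$ and distinguished letters $u,v$. Let $e$ be a new letter. Let $V$ consist of $a_1,\dots,a_4$ and of elements $g_{ij}$ for all $g\in\Gamma\cup\{e\}$ and $i\ne j$. The **required determinations** are:

- $g_{ij}\le a_ia_j$ and $a_j\le a_ig_{ij}$, for every $g\in\Gamma\cup\{e\}$;
- $g_{il}\le g_{ij}e_{jl}$ and $g_{il}\le e_{ij}g_{jl}$, for every $g\in\Gamma$;
- $k_{il}\le g_{ij}h_{jl}$, for every equation $gh=k$ of $Q$.

In each case the indices range over all distinct values. The MUG $M_Q$ over $V\times\{1,2,3,4\}$ has the following graphs.

1. For each $r\in\{1,2,3,4\}$, a graph in which $V^r$ is a clique and each other node $x^s$ is joined only to $x^r$.
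2. A graph with no arcs on $\{a_1^1,\dots,a_4^1\}$, and a graph with no arcs on each pair $\{a_i^1,g_{ij}^1\}$.
3. For each required determination $x\le yz$, the graph made of the two triangles $x^1y^2z^2$ and $x^3y^2z^2$.

Let $\sigma_Q$ be the statement $(u_{12}^1,\,v_{12}^2,\,u_{12}^3)$.

**Theorem 2.**

(a) If $Q$ holds in all semigroups, then $(M_Q,\sigma_Q)$ is derivable.

(b) If $Q$ fails in some semigroup, then $(M_Q,\sigma_Q)$ is refuted by real-valued random variables.

(c) If $Q$ fails in a finite semigroup, then $(M_Q,\sigma_Q)$ is refuted by a linear model.

**Proof:** (a) We use Theorem 1. Let $\mathcal K$ be copy-closed, and let $I\in\mathcal K$ contain the statements of $M_Q$. The graphs of the first kind make $I$ twinned. Let $E_0$ be given by (1) with $C=\emptyset$. By Lemma 2 and the other graphs, $E_0$ has a frame, an array $e$, and a coherent array for every letter of $\Gamma$. For every equation $gh=k$, the array $k$ is a product of $g$ and $h$.

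Each member of $\mathcal E$ has finitely many arrays. By Lemma 6(a), there is therefore a sequence of successive extensions $E_0,E_1,\dots$ in which any two coherent arrays of $E_n$ have a coherent product in $E_{n+1}$. By Lemma 6(b) and (c), the equivalence classes of all the coherent arrays in this sequence form a semigroup. The classes of the letters satisfy the equations of $Q$, so the arrays $u$ and $v$ are equivalent. Extensions agree with $E_0$ on $V$, so $u_{12}\le v_{12}$ holds in $E_0$. This says that $\sigma_Q\in I$.

(b) and (c) Take an assignment in a semigroup that satisfies the equations and has $u\ne v$. Let $S$ be the subsemigroup generated by the letters, with an identity $1$ adjoined, and assign $1$ to $e$. Then $S$ is finite or countable.

For $s\in S$, define a linear map $T_s$ on $\mathbb F_2^S$ by $(T_sa)(t)=a(st)$. Then $T_hT_g=T_{gh}$. Let $a_1,\dots,a_4\in\mathbb F_2^S$ have independent fair bits as their coordinates, and put
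$$g_{ij}=a_j+T_ga_i.$$
Give all four twins of an element the same value. These variables can be coded as real numbers. When $S$ is finite they define a linear model.

The graphs of the second kind are correct, because $a_j$ is uniform and independent of the other frame elements. The required determinations hold as functional relations, by the definition of $g_{ij}$ and the identity
$$h_{jl}+T_hg_{ij}=a_l+T_{gh}a_i.$$
So the graphs of the third kind are correct.

Suppose $Z$ separates $X$ from $Y$ in a graph of the first kind. The nodes $x^s$ for which $Z$ contains no twin of $x$ all lie in one component after $Z$ is removed. So one of $X,Y$ contains no such node. That set is a function of $Z$, and the statement holds.

Finally, the coordinate of $u_{12}+v_{12}$ at $1$ is $a_1(u)+a_1(v)$. This is a fair bit, and it is independent of $v_{12}$ because $a_1$ is. Hence $u_{12}$ is not independent of itself given $v_{12}$, and $\sigma_Q$ fails. Q. E. D.

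The main result follows.

**Theorem 3.**

(a) No decidable set of instances contains all derivable instances while excluding all instances refuted by a linear model.

(b) If a class of graphoids contains the linear models and is contained in a copy-closed class, then its implication problem is undecidable.

(c) The derivable instances form a complete recursively enumerable set. No computable function of $|U|$ bounds the number of reflections they need.

**Proof:** (a) By Theorem 2(a) and (c), such a set would separate the two sets of queries in Gurevich's theorem.

(b) The instances not refuted in the class include all derivable ones, by Theorem 1. They exclude all those refuted by a linear model. The statements of a MUG can be listed, so an algorithm for the implication problem would contradict (a).

(c) Derivations can be enumerated. By Theorem 1 and Theorem 2(a) and (b), $(M_Q,\sigma_Q)$ is derivable exactly when $Q$ holds in all semigroups. Completeness follows from Post's theorem. With at most $t$ reflections there are at most $2^t|U|$ elements, and only finitely many MUGs can arise up to renaming. A computable bound on $t$ would therefore decide derivability. Q. E. D.

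## 6. EXAMPLES

### 6.1 REALIZATIONS OF INDEPENDENCE

To apply Theorem 3(b) to a notion of independence satisfying the graphoid axioms, one need only exhibit doubles and linear models. No bound is placed below on the sizes of the domains.

A **relation** is a nonempty set of tuples indexed by $U$. It satisfies $(X,Z,Y)$ if, for each value of $Z$, the accompanying values of $X$ and $Y$ form a Cartesian product. These statements are the embedded multivalued dependencies of database theory.

A **positive semifield** is a commutative semiring with $0\ne1$ in which every nonzero member is invertible and $a+b=0$ forces $a=b=0$. A **weight function** $w$ maps the tuples over finite domains into such a semifield and is not identically zero. Marginals are formed by summation, and $(X,Z,Y)$ holds if
$$w(x,y,z)\,w(z)=w(x,z)\,w(y,z)\quad\text{for all values }x,y,z.\tag{5}$$
The semifield $(\mathbb Z\cup\{\infty\},\min,+)$ gives ranking functions with infinite ranks allowed [Spohn, 2012]. The semifield $(\mathbb R_{\ge0},\max,\times)$ gives possibility distributions with product conditioning. Normalization does not affect (5).

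A possibility distribution $\pi$, with values in $[0,1]$ and marginals formed by maxima, also has a **minimum-based** independence, defined by $\pi(x,y,z)=\min\{\pi(x,z),\pi(y,z)\}$.

**Theorem 4.** The implication problem is undecidable for each of the following.

1. Real-valued random variables. This remains true if they are required to have finite ranges, or countable ranges, or a joint Lebesgue density.
2. Relations, whether finite or unrestricted.
3. Weight functions over any fixed positive semifield, including ranking functions with infinite ranks allowed and possibility distributions with product conditioning.
4. Possibility distributions on finite domains with minimum-based independence.

**Proof:** 1. Real-valued variables are copy-closed and include the linear models, which have finite ranges. To realize a linear model with a density, code its values as integers and add to each variable its own independent uniform noise in $[0,1)$. Each new variable is equivalent to the pair of the old variable and its noise. The statements on disjoint sets are therefore unchanged.

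2. Relations satisfy the graphoid axioms [Pearl, 1988]. A double is obtained by joining a relation with its renamed copy on $Z$. In a linear model, $XY$ is uniform on its support given any value of $Z$. So $X$ and $Y$ are independent given $Z$ exactly when each such support is a Cartesian product. Hence the underlying subspace, viewed as a relation, has the same graphoid.

3. The graphoid axioms hold for (5) [Hannula, 2024]. The calculation is the one for finite probability, since a zero marginal has only zero terms and any other marginal can be inverted. A double is $w(x,z)w(x',z)/w(z)$, taken to be zero when $w(z)=0$.

For a linear model on a subspace $L$, let $w$ be the indicator of $L$. Its marginal on $W$ equals the nonzero constant $(|L|/|L_W|)\cdot1$ on the projection $L_W$, and is zero elsewhere. If $(X,Z,Y)$ holds in the linear model, then the two sides of (5) have the same support and $|L_{XYZ}||L_Z|=|L_{XZ}||L_{YZ}|$, so (5) holds. Otherwise there is a point where only the left side of (5) is zero.

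4. Minimum-based independence holds exactly when it holds in every nonempty relation $\{\pi\ge t\}$, $t>0$. So it is a graphoid, and indicator functions give the linear models. A double is $\min\{\pi(x,z),\pi(x',z)\}$. Q. E. D.

The case of finite ranges is due to Kühne and Yashfe [2022] and Li [2023], and the case of relations to Herrmann [1995].

Theorem 2 also shows that implication for real-valued variables is at least as hard as the halting problem. For ranking functions on finite domains, the counterexamples can be enumerated. By Theorem 4 the valid implications cannot, so they have no sound and complete proof system with mechanically checkable proofs.

### 6.2 STRONGER AXIOM SYSTEMS

One might hope to absorb copying into a longer list of ordinary axioms. For a class $\mathcal F$ of graphoids, let $\mathcal F^+$ consist of the members that have a double in $\mathcal F$ along every subset. This is the self-adhesion operator of Boege [2023] and Boege et al. [2025].

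**Theorem 5.** Let $\mathcal F$ be a class of graphoids that contains the linear models and has a decidable membership problem. Then
$$\mathcal F\supsetneq\mathcal F^+\supsetneq\mathcal F^{++}\supsetneq\cdots.$$
Every class in this sequence is decidable and contains every copy-closed subclass of $\mathcal F$.

**Proof:** A graphoid has finitely many candidate doubles, so $\mathcal F^+$ is decidable. It contains every copy-closed subclass of $\mathcal F$, and in particular the linear models. The implication problem for $\mathcal F$ is decidable, since there are finitely many graphoids over a given set. By Theorem 3(b), $\mathcal F$ is not copy-closed, so $\mathcal F^+\ne\mathcal F$. Repeat the argument with $\mathcal F^+$. Q. E. D.

The finite probabilistic models are copy-closed. Thus any decidable extension of the graphoid axioms that is sound for them becomes strictly stronger, and stays sound, after one round of copying. This applies to the graphoid axioms themselves and to the structural models of Studený [2005], which can be recognized by linear programming.

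### 6.3 APPROXIMATE INDEPENDENCE

For a finite distribution, let $\mu(\tau)$ be the conditional mutual information associated with a statement $\tau$. Following Kenig and Suciu [2022], say that an instance $(M,\sigma)$ **relaxes** if there is a constant $\lambda$ such that every finite distribution satisfies
$$\mu(\sigma)\le\lambda\sum_{\tau\text{ satisfied by }M}\mu(\tau).$$

**Theorem 6.** Every derivable instance relaxes. It is undecidable whether a given instance relaxes.

**Proof:** Follow a derivation, using Shachter's theorem to replace deletions and combinations by applications of the axioms. At each reflection, replace the distribution by its conditionally independent double. Copied statements keep their value of $\mu$, and the statements of the new two-clique graph have value zero. Symmetry, decomposition and weak union do not increase $\mu$, while contraction adds two values. This gives a constant $\lambda$ depending only on the derivation.

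An instance refuted by a linear model does not relax. Apply Theorem 3(a). Q. E. D.

## 7. CONCLUSIONS

Node deletion and graph combination work within a fixed set of elements and so always reach a closure. With reflection added, the same graphs can carry out arbitrary deductions in semigroups. The argument uses only the graphoid axioms and the existence of copies, so it applies to every realization that has both and includes the linear models.

The linear models violate the intersection axiom, and the construction depends on them. The results therefore say nothing about strictly positive distributions, Gaussian distributions, or ranking functions with only finite ranks. Whether derivability with reflection stays undecidable when intersection is added is not settled here. Neither is the question whether the implications valid for real-valued variables can be enumerated.
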